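# Easy and difficult sign patterns for max cut on complete graphs, expanders and cubic lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCormick, Rao and Rinaldi showed that Max Cut is polynomial when the positive edges have matching number $O(\log n)$, and strongly NP Hard when this number may reach $n^{1/k}$. We prove that their logarithmic bound can be raised by a computable, nondecreasing, unbounded factor if and only if FPT = W[P]. We also classify arbitrary families of sign patterns on complete graphs, on expanders, on grids of fixed dimension at least three, and on $\omega(\log n)$-connected graphs. Under a nonuniform Exponential Time Hypothesis, such a family is polynomial exactly when a parameter that we call the defect is $O(\log n)$. With no hypothesis, the same condition decides whether the associated polyhedra have extended formulations of polynomial size (in the last case we need connectivity $\omega(\log^2 n)$).

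---

Let $G=(V,E)$ be a graph with $n$ nodes and integer edge weights $w$. For $S\subseteq V$, the *cut* $\delta(S)$ consists of the edges between $S$ and $V\setminus S$. Negating $w$ turns Max Cut into *Min Cut*, and we use the latter form throughout. *Min $s$-$t$ Cut* admits only the cuts that separate two given nodes, and *Min Proper Cut* only the nonempty cuts. We write $m$ and $c$ for the matching number and the node cover number of the graph of negative edges, so that $m\le c\le 2m$. Logarithms are to base 2, and poly denotes a polynomial in the input length.

McCormick, Rao and Rinaldi [18] solve these problems in time $2^c\,\mathrm{poly}$. Their main theorem says that Min Cut is polynomial for $m=O(\log n)$ and strongly NP Hard for $m=\Omega(n^{1/k})$. They leave the range in between open. Moreover, their hardness proof concerns the class of all instances with the given matching number. A particular family of orthants can have $m=n/2$ and still be easy. This note addresses both points.

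A *sign pattern* is a triple $\Sigma=(V,E^+,E^-)$, where $E^+$ and $E^-$ are sets of node pairs, the positive and the negative edges. A pair in both sets is read as two parallel edges, and stands for a coefficient of free sign. The *support* of $\Sigma$ is the underlying simple graph. Weights *conform* to $\Sigma$ if they are nonnegative on $E^+$ and nonpositive on $E^-$. An instance of Min Cut on a class of patterns is a member of the class with conforming weights.

A path or cycle is *odd* if it has an odd number of negative edges, and a pattern is *balanced* if it has no odd cycle. Two parallel edges count as a cycle. A *$k$-defect set* is a set $X$ of at most $k$ nodes such that every block of $\Sigma-X$ is balanced or has tree-width at most $k$. The *defect* $d(\Sigma)$ is the least $k$ for which such a set exists. It is at most the cover number of $(V,E^-)$.

Our main result, Theorem 10, applies to every class of patterns whose supports are complete graphs, expanders, grids of fixed dimension at least three, or $\omega(\log n)$-connected graphs. If $d=O(\log n)$, then Min Cut is polynomial on the class. Otherwise it is not, even for polynomially bounded weights, assuming a nonuniform Exponential Time Hypothesis (ETH). The analogous dichotomy for extended formulations is unconditional, with connectivity $\omega(\log^2n)$ in the last case. Theorem 11 settles the range left open in [18] under an assumption that is necessary as well as sufficient: the bound $O(\log n)$ is optimal, in the sense stated in the abstract, if and only if FPT $\ne$ W[P]. Theorem 12 shows that improving either base in the running times $2^c\,\mathrm{poly}$ and $4^m\,\mathrm{poly}$ would refute the Strong ETH.

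The algorithmic side is close to earlier work. Jaffke, Morelle, Sau and Thilikos [15] solve weighted Max Cut in time $2^k\,\mathrm{poly}$ given a bipartite tree decomposition of width $k$. Gollin and Wiederrecht [13] give a fixed-parameter algorithm for a related width. The defect is a simple relative of these widths. On the hardness side, the padding argument of [18] and the sparsification lemma [14] readily give an ETH lower bound for the class of all instances with a given superlogarithmic bound on $m$. Our contribution is a lower bound for each individual family of patterns, together with the exact assumption in the setting of [18].

The main tool, Theorem 9, follows the plan of a theorem of Geelen, Gerards, Reed, Seymour and Vetta [11]. From a large clique minor they obtain either an odd $K_\ell$ minor, or $O(\ell)$ nodes whose deletion makes the main block bipartite. We need a version in which the number of deleted nodes is proportional to the number of *negative edges* of the target, however many positive edges it has.

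We first give the algorithm, then construct hard instances whose negative edges form a matching, and then embed these instances in patterns of large defect. The classification and three applications come last.

## Min cut on patterns of small defect

To *switch* on a node set $U$ is to reverse the signs and weights of the edges in $\delta(U)$. The new weights satisfy $w'(\delta(S\triangle U))=w(\delta(S))-w(\delta(U))$, so the two Min Cut instances are equivalent. Switching preserves the parity of cycles, and a balanced pattern can be switched to have only positive edges.

For $S\subseteq V$, let $y^S$ be the incidence vector of the positive edges in $\delta(S)$ together with the negative edges outside $\delta(S)$. For conforming weights, $w(\delta(S))$ and $\sum_e|w_e|y^S_e$ differ by a constant. Thus Min Cut on $\Sigma$ is linear optimization over
$$P(\Sigma)=\operatorname{conv}\{y^S:S\subseteq V\}+\{y:y\ge0\},$$
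a polyhedron that is invariant under switching. Its *extension complexity* $\operatorname{xc}(\Sigma)$ is the least number of inequalities describing a polyhedron that projects onto it. The next theorem combines known techniques [1, 15, 18].

**Theorem 1.** *Given a $k$-defect set of $\Sigma$, Min Cut, Min $s$-$t$ Cut and Min Proper Cut on $\Sigma$ can be solved in time $2^{O(k)}\mathrm{poly}$. Moreover, $\operatorname{xc}(\Sigma)\le2^{O(k)}n^{O(1)}$.*

*Proof.* Let $X$ be the given set and let $x$ be the incidence vector of $S$. Enumerate the values of $x$ on $X$. For each choice, the edges that meet $X$ contribute an affine function of the other variables.

We can optimize over a single block of $\Sigma-X$ with any linear term. If the block is balanced, switch it to be positive and represent the linear term by edges to two new terminals. One maximum flow then suffices, by [18, Theorem 1]. Otherwise find a tree decomposition of width $O(k)$ in time $2^{O(k)}\mathrm{poly}$ [19] and use dynamic programming.

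Now take a block with exactly one cut node $v$. Optimize over its other nodes for $x_v=0$ and for $x_v=1$, record the results as an affine term in $x_v$, and delete those nodes. Repeat until each component is a single block. This solves Min Cut. For Min $s$-$t$ Cut, add $s$ and $t$ to $X$. For Min Proper Cut, let $\{s,t\}$ range over the edges.

For the last claim, fix $x$ on $X$ again. For a block $B$, let $Q_B$ be the convex hull of the pairs $(x,y)$ on $B$ in which $x$ is the incidence vector of a set $S$ and $y\ge y^S$. If $B$ has only positive edges, $Q_B$ is described by $0\le x\le1$ and $y_{uv}\ge|x_u-x_v|$, as rounding $x$ at a uniform random threshold shows. Complementing variables covers every balanced block. For the other blocks, $y^S_{uv}$ is affine in $x_u$, $x_v$ and $x_ux_v$. On a graph of tree-width at most $k$, the convex hull of these node and edge monomials has extension complexity $2^{O(k)}n^{O(1)}$ [1], and hence so does $Q_B$.

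Distributions of $0/1$ vectors on the blocks can be glued along the block forest whenever their marginals agree at the cut nodes. So the constraints of all the $Q_B$, with the affine lower bounds on $y_e$ for the edges meeting $X$, formulate the polyhedron for our choice on $X$. These at most $2^k$ polyhedra have the same recession cone, and Balas's formulation of the convex hull of a union [4] completes the proof. □

If $X$ covers the negative edges, every block is balanced, so the work for each choice on $X$ is polynomial regardless of $|X|$.

## Circuits and negative matchings

We call a pattern *matched* if its negative edges form a matching. The *size* $|J|$ of a pattern $J$ is its number of nodes plus its number of edges.

In the constructions below the nodes come in pairs $u,\bar u$, with $\bar{\bar u}=u$. The *twisted triangle* on $(a_1,a_2,a_3)$ consists of the positive edges $a_1\bar a_2$, $a_2\bar a_3$ and $a_3\bar a_1$. Suppose that a cut separates each $a_i$ from $\bar a_i$. Then it contains all three edges if $a_1,a_2,a_3$ lie on one side, and exactly one otherwise. We drop any loops that arise and merge parallel positive edges by adding their weights. One pair $z,\bar z$ serves as a reference: a node is *false* if it lies on the side of $z$, and *true* otherwise.

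The first lemma is a linear-size variant of [18, Lemma 4].

**Lemma 2.** *From a 3-CNF formula with $N\ge1$ clauses one can compute in polynomial time a matched pattern, conforming weights of magnitude $O(N)$ and a threshold $\theta$, such that some cut has weight at most $\theta$ if and only if the formula is satisfiable. The pattern has size at most $21N$ and at most $5N$ negative edges.*

*Proof.* Take $z,\bar z$, a pair for each variable that occurs, and a pair $u,\bar u$ for each clause. Join each of these $p\le4N+1$ pairs by an edge of weight $-(2N+1)$. For a clause $a_1\vee a_2\vee a_3$, add twisted triangles of unit weight on $(a_1,a_2,u)$ and on $(\bar u,a_3,z)$. Put $\theta=2N-p(2N+1)$.

A cut has weight at most $\theta$ exactly when it separates every pair and none of the $2N$ triples lies on one side. For a given truth assignment, $u$ can be placed so as to split both of its triples exactly when its clause is satisfied. □

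The next lemma simulates an arbitrary circuit while using negative edges only for its inputs and the reference pair. The use of geometrically decreasing weights to simulate circuits goes back to Goldschlager, Shaw and Staples [12]. The additional point here is that a correctly evaluated gate has the same cost on every input, so that we can minimize over the inputs. Our circuits consist of binary AND gates, whose arguments may be negated, as may the output of the circuit.

**Lemma 3.** *From a circuit with $r$ inputs and $N$ gates one can compute in polynomial time a matched pattern of size $O(r+N)$ with $r+1$ negative edges, conforming weights and a threshold $\theta$ with the following property. An assignment to the input nodes extends to a cut of weight at most $\theta$ if and only if the circuit accepts it.*

*Proof.* Take $z,\bar z$ and a pair for each input, and join each of these pairs by an edge of weight $-4^N$. Number the gates $1,\dots,N$ in topological order. If gate $j$ has arguments $a$ and $b$, create a pair $g_j,\bar g_j$ and nine positive edges of weight $4^{N-j}$:

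- three edges from $g_j$ to $a,b,z$;
- three edges from $\bar g_j$ to $\bar a,\bar b,\bar z$;
- the twisted triangle on $(a,b,z)$.

Finally, join the output node to $\bar z$ by an edge of weight 1, and put $\theta=-r4^N-1$.

Suppose that a cut separates $a,b,z$ from their partners. Call gate $j$ *correct* if $g_j$ lies with the majority of $a,b,z$ and $\bar g_j$ lies on the other side. Since $z$ is false, $g_j$ then has the value $a\wedge b$. A correct gate has $0+0+3$ of its edges in the cut if $a,b,z$ lie on one side, and $1+1+1$ otherwise. An incorrect gate has at least four.

A cut that misses a negative edge weighs at least $-r4^N>\theta$. So consider a cut that contains all negative edges. If $j$ is its first incorrect gate, the positive edges contribute at least
$$3\sum_{i\le j}4^{N-i}+4^{N-j}=4^N,$$
and the weight again exceeds $\theta$. If all gates are correct, they contribute $4^N-1$. The weight is then $\theta$ if the output is true, and $\theta+1$ if it is false. □

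**Lemma 4.** *For each $p\ge2$ there is a matched pattern $J$ with $p$ negative edges, $|J|\le2p^2$ and $\operatorname{xc}(J)\ge1.5^{p-1}$.*

*Proof.* Take negative edges $u_i\bar u_i$ for $1\le i\le p$, and positive edges $u_iu_j$ and $u_i\bar u_j$ for $i<j$. On the face of $P(J)$ where all $y_{u_i\bar u_i}=0$, the inequalities $y_{u_iu_j}+y_{u_i\bar u_j}\ge1$ are valid. The face on which they are also tight projects onto the cut polytope of $K_p$. That polytope has extension complexity at least $1.5^{p-1}$ [9, 16]. □

A *model* of a pattern $J$ in a pattern $\Sigma$ consists of a switching of $\Sigma$ and the following objects in the switched pattern. For the nodes $u$ of $J$ there are disjoint trees of positive edges, whose node sets $B_u$ are the *branch sets*. For each edge $uv$ of $J$ there is an edge of the same sign between $B_u$ and $B_v$, called a *link*.

**Lemma 5.** *Given a model of $J$ in $\Sigma$, the decision version of Min Cut on $(J,w)$ reduces in polynomial time to that on $\Sigma$, with nonzero conforming weights of magnitude $O(n^2(1+\|w\|_1))$. Moreover, $\operatorname{xc}(\Sigma)\ge\operatorname{xc}(J)$.*

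*Proof.* In the switched pattern, give the tree edges weight $1+\|w\|_1$, the links their weights in $J$, and the other edges weight 0. A cut that splits a branch set has positive weight, so it is worse than the empty cut. Hence the two minima agree.

Let $\Sigma$ have $\mu$ edges. Multiply all weights by $2\mu+1$, add $+1$ on each positive edge and $-1$ on each negative edge, and replace the threshold $\theta$ by $(2\mu+1)\theta+\mu$. This preserves the answer. Then switch back, shifting the threshold accordingly.

Finally, the face of $P(\Sigma)$ on which $y$ vanishes on the tree edges projects onto $P(J)$. □

## Negative matchings in solid graphs

Let $C\ge1$ and $q\ge0$ be integers. We call a graph *$(C,q)$-solid* if

- **(S1)** it has a nonempty simple minor with at least $q$ times as many edges as nodes; and
- **(S2)** for $1\le k\le q$, deleting at most $k$ nodes leaves at most one component of tree-width greater than $Ck$.

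A class of patterns is *solid of order $q$* if there are a constant $C$ and a polynomial algorithm as follows. For each member $\Sigma$, the algorithm computes a number $q=q(\Sigma)$ such that the support is $(C,q)$-solid, together with a minor as in (S1). No condition is placed on the signs. There are three main examples.

*Highly connected graphs.* A graph of connectivity $\kappa$ is $(1,\lfloor\kappa/2\rfloor)$-solid, with the graph itself as the minor. In particular, complete graphs have order $\Omega(n)$.

*Expanders.* Fix $\varepsilon>0$, and suppose that every set $S$ of at most $n/2$ nodes has at least $\varepsilon|S|$ neighbors outside $S$. After $k$ nodes are deleted, all components but one have at most $k/\varepsilon$ nodes, which gives (S2). A polynomial algorithm of Alon, Seymour and Thomas [3] finds either a $K_\ell$ minor, or at most $\ell^{3/2}n^{1/2}$ nodes whose deletion leaves no component with more than $2n/3$ nodes. In an expander such a set has size $\Omega(n)$. Hence expanders have order $\Omega(n^{1/3})$.

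*Grids.* The grid on $\{1,\dots,L\}^r$ with $r\ge3$, given with its coordinates, is $(2,\lfloor L/2\rfloor)$-solid. The rows of one two-dimensional layer and the columns of an adjacent layer form a $K_{L,L}$ minor. For (S2), delete $k<L$ nodes. Some slice $\{x_1=i\}$ is untouched, and its component contains every untouched line in direction 1. Any other component therefore has at most $k$ nodes in each slice. Pairs of consecutive slices give it a path decomposition of width less than $2k$.

We now embed matched patterns in solid ones. The first step is Mader's contraction argument [17].

**Lemma 6.** *Suppose that we are given a nonempty simple minor of the support of $\Sigma$ with at least $8h$ edges per node, where $h\ge1$ is an integer. In polynomial time we can find a model in $\Sigma$ of an all-positive graph $D$ of minimum degree at least $3h$ with the following property. After fewer than $h$ nodes of $D$ are deleted, any two remaining nodes are joined by a path with at most nine nodes.*

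*Proof.* Choose spanning trees of the branch sets of the minor and a link for each of its edges. Switch so that the trees are positive. Then consider the branch sets in turn, and switch on one if most of its links to earlier sets are negative. At least half of the links end up positive. Discard the others.

Delete nodes, delete edges and contract edges of the remaining minor, keeping it simple, for as long as it stays nonempty with at least $4h$ edges per node. The final graph has exactly $4h$ edges per node and no isolated node. Each edge lies in at least $4h$ triangles, since it could otherwise be contracted. The neighbors of a node of minimum degree thus induce a graph $D_0$ with at most $8h$ nodes and minimum degree at least $4h$.

If $D_0$ is $h$-connected, put $D=D_0$. Otherwise disconnect it by deleting fewer than $h$ nodes, and let $D$ be a smallest component. This has at most $4h$ nodes and minimum degree above $3h$, so any two of its nodes have at least $2h$ common neighbors. In both cases $D$ is $h$-connected.

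Deleting fewer than $h$ nodes from $D$ leaves a connected graph with at most $8h$ nodes and minimum degree above $2h$. If a shortest path in it had ten nodes, then its first, fourth, seventh and tenth nodes would have disjoint neighborhoods, which is impossible. □

Fix this model and its switching. Let $F$ be the subgraph formed by its trees and links, all of which are positive. If $|Y|<h$, the branch sets that miss $Y$ lie in a single component of $F-Y$. We denote the node set of this component by $F(Y)$.

For $R\subseteq V(F)$, let $\Gamma(R)$ be the set of nodes outside $R$ that are adjacent in $F$ to $R$. Recall that $|\Gamma(\cdot)|$ is submodular. A *shore* of a set $Z\subseteq V(F)$ is a set $R\subseteq V(F)\setminus Z$ that contains a whole branch set. Since $R$ is a union of components of $F-\Gamma(R)$,
$$R\supseteq F(\Gamma(R))\quad\text{for every shore }R\text{ with }|\Gamma(R)|<h.\tag{1}$$

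The next lemma is a form of the rooting technique of Robertson and Seymour [19] and of Bollobás and Thomason [6]. We prove it because we need an algorithm that is polynomial in $|Z|$ as well as in $n$.

**Lemma 7.** *Let $Z\subseteq V(F)$ with $0<|Z|<h$, and suppose that $|\Gamma(R)|\ge\rho$ for every shore $R$ of $Z$. In polynomial time we can find a set $I\subseteq V(D)$ with $|I|\le2|Z|$, such that the sets $B_j$, $j\notin I$, miss $Z$, and $\rho$ disjoint paths in $F$ from $Z$ to distinct sets $B_j$, $j\notin I$. Each path meets $Z$ only in its first node, and meets $\bigcup_{j\notin I}B_j$ only in its last node.*

*Proof.* Since $V(F)\setminus Z$ is a shore, $\rho\le|Z|$. The hypothesis can be tested with one maximum flow for each branch set. Contract tree edges in the branch sets that miss $Z$ for as long as the hypothesis remains true. We work in the resulting graph. It is still a model of $D$, so (1) holds in it. Call a shore *tight* if $|\Gamma(R)|=\rho$.

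Let $R_1$ and $R_2$ be tight. Some branch set misses $\Gamma(R_1)\cup\Gamma(R_2)$, and by (1) it lies in both shores. So $R_1\cap R_2$ and $R_1\cup R_2$ are shores, and submodularity shows that $R_1\cap R_2$ is tight. Hence, if tight shores exist, their intersection $R^*$ is tight.

Suppose that $B_i$ misses $Z$ and still contains a tree edge $uv$. Contracting $uv$ would create a shore $R$ with fewer than $\rho$ neighbors. The new node must be one of these neighbors, since otherwise the hypothesis would already fail. So before this contraction $R$ is a tight shore that avoids $u$. Thus $B_i\not\subseteq R^*$, and by (1) $B_i$ meets $\Gamma(R^*)$. There are therefore at most $\rho$ such sets.

Let $I$ index these sets and the sets that meet $Z$. The other branch sets are single nodes, and they form a set $T$ with $|T|\ge3h-2|Z|>\rho$. If a set $Y$ of fewer than $\rho$ nodes separated $Z$ from $T$, then after deleting $Y$ the component of a node of $T\setminus Y$ would be a shore with fewer than $\rho$ neighbors. Menger's theorem now gives $\rho$ disjoint paths, each meeting $Z$ only in its first node and $T$ only in its last. Undoing the contractions gives the required paths. □

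Let $X\subseteq V$ with $|X|\le h-2$. The nodes of $D$ whose branch sets miss $X$ induce a 2-connected graph $D_X$ of minimum degree above $2h$. Any two edges of $D_X$ lie on a common cycle, so all their links lie in one block of $\Sigma-X$. We denote this block by $M(X)$. It contains the tree paths between the ends of these links, so it has $D_X$ as a minor. Hence its tree-width exceeds $2h$.

We use the following theorem [8, 11]. *For a node set $A$ in a signed graph and an integer $\ell\ge1$, there are either $\ell$ disjoint odd paths with both ends in $A$, or at most $2\ell-2$ nodes that meet all such paths.* One of the two can be found in polynomial time. Indeed, subdividing the positive edges gives the unsigned version, which [11] reduces to maximum matching (see also [7]).

**Lemma 8.** *For an integer $p$ with $1\le p\le h/25$, we can find in polynomial time one of the following:*

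1. *a set $X$ with $|X|\le6p-2$ such that $M(X)$ is balanced;*
2. *a set $I\subseteq V(D)$ with $|I|\le12p$, and $p$ disjoint odd paths whose $2p$ ends lie in distinct sets $B_j$, $j\notin I$, and whose interior nodes lie in no $B_j$ with $j\notin I$.*

*Proof.* Choose greedily a matching of $h$ edges $ii'$ in $D$. For each of them, put into $A$ the end of its link that lies in $B_i$. If $|Y|<h$, then $F(Y)$ meets $A$. Also,
$$|A\setminus(Y\cup F(Y))|\le|Y|/2,\tag{2}$$
because the node chosen for $ii'$ can lie outside $Y\cup F(Y)$ only if $Y$ meets both $B_i$ and $B_{i'}$. Apply the quoted theorem with $\ell=3p$.

Suppose that it returns a set $X$, and that $M(X)$ contains an odd cycle $Q$. For any node $v$, the graph $M(X)-v$ is connected and contains a node of $Q$. It also contains a link between two branch sets that miss $X\cup\{v\}$, so it meets $F(X\cup\{v\})$, which in turn meets $A$. Thus no single node separates $A$ from $Q$ in $\Sigma-X$, and there are two disjoint paths from $A$ to $Q$. With one of the two arcs of $Q$ they form an odd path that has its ends in $A$ and avoids $X$. This contradiction shows that outcome 1 holds.

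Suppose instead that we obtain $3p$ disjoint odd paths. Let $Z$ be the set of their ends and $U$ the set of their interior nodes. We shorten these paths while maintaining a *linkage*, by which we mean $6p$ disjoint paths in $F-U$ from $Z$ to $A$. Initially the linkage consists of one-node paths.

If $F$ has $6p+1$ disjoint paths from $Z\cup U$ to $A$, augment the linkage. This gives $6p+1$ such paths that meet $Z\cup U$ only in their first nodes, and these first nodes form a set $Z\cup\{v\}$ with $v\in U$. The node $v$ divides one of the odd paths into two parts, exactly one of which is odd. Keep that part, and drop the linkage path of the discarded end. We again have a linkage, and $U$ is smaller.

When this process stops, a set $Y$ of $6p$ nodes, one on each linkage path, separates $Z\cup U$ from $A$ in $F$. Since $F(Y)$ meets $A$, it misses $Z\cup U$. It therefore also misses the parts of the linkage from $Z$ up to $Y$. Extend the odd paths along these parts. We now have $3p$ disjoint odd paths that avoid $F(Y)$ and have $Y$ as their set of ends. The rest of the linkage joins $Y$ to $A$ by $6p$ disjoint paths.

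Let $R$ be a shore of $Y$ with $|\Gamma(R)|<h$. Each of these $6p$ paths starts outside $R$, so it either meets $\Gamma(R)$ or ends at a node of $A$ outside $R\cup\Gamma(R)$. By (1) and (2), $6p\le\frac32|\Gamma(R)|$. Hence Lemma 7 applies to $Y$ with $\rho=4p$.

The sets $B_j$, $j\notin I$, lie in $F(Y)$, and so do the $4p$ paths of Lemma 7, apart from their first nodes. Only $2p$ nodes of $Y$ start no such path. So at least $p$ of the $3p$ odd paths can be extended at both ends. They remain odd because $F$ is positive, and this is outcome 2. □

**Theorem 9.** *Let $\Sigma$ have a $(C,q)$-solid support, given with a minor as in (S1), and put $d=d(\Sigma)$.*

*(a) If $d+1\le q/(200C)$, then a $k$-defect set with $k\le6C(d+1)$ can be found in polynomial time.*

*(b) Let $J$ be a matched pattern with $p\ge1$ negative edges. If $|J|\le q/(200C)$ and $d>6Cp$, then a model of $J$ in $\Sigma$ can be found in polynomial time.*

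*Proof.* Apply Lemma 6 with $h=\lfloor q/8\rfloor$. Consider Lemma 8 for any integer $p$ with $1\le p\le q/(200C)$, so that $h\ge25Cp$.

In outcome 1, $X$ is a $6Cp$-defect set. To see this, suppose that a block $M'\ne M(X)$ of $\Sigma-X$ has tree-width above $6Cp$. Deleting at most one more node puts the remainders of $M'$ and $M(X)$ in different components. Both remainders have tree-width at least $6Cp$. This contradicts (S2) with $k=6p-1$.

In outcome 2, $d\ge p$. To see this, let $|X'|<p$. One of the $p$ paths misses $X'$ together with the two branch sets containing its ends. The graph $D_{X'}-I$ is connected, since $13p<h$. So this path closes to an odd cycle through branch sets of $D_{X'}-I$. The cycle uses a link of $D_{X'}$ and therefore lies in $M(X')$. Thus $M(X')$ is unbalanced, and its tree-width exceeds $p$.

For (a), run Lemma 8 with $p=1,2,\dots$ until outcome 1 occurs. This happens at the latest for $p=d+1$.

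For (b), outcome 2 must occur. Associate the negative edges of $J$ with the $p$ odd paths. Assign to the ends of each negative edge the nodes of $D$ whose branch sets contain the ends of its path. Assign distinct unused nodes of $D-I$ to the other nodes of $J$.

Route the positive edges of $J$ one at a time along paths of $D$ with at most seven interior nodes. Each path is to avoid $I$, the other assigned nodes and the interiors of the earlier paths. At most $12p+|V(J)|+7|E^+(J)|\le12|J|<h$ nodes are forbidden, so Lemma 6 supplies the path. Merge the branch sets of its interior nodes into that of one end.

Finally, switch on interior nodes of each odd path until only its last edge is negative, and merge its interior into the branch set of its first end. These interiors miss all the branch sets in use, so no other edge of the model changes sign. □

## The exact border line

An arbitrary class of patterns may be undecidable, and may have members of only a few sizes. We therefore use the following form of the hypothesis of [14], which we call *nonuniform ETH*: there is a $\gamma>0$ such that, for all sufficiently large $N$, no Boolean circuit of size $2^{\gamma N}$ decides the satisfiability of 3-CNF formulas with $N$ clauses.

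**Theorem 10.** *Let $\mathcal S$ be a solid class of sign patterns of order $\omega(\log n)$.*

*(a) If $d(\Sigma)=O(\log n)$ on $\mathcal S$, then Min Cut, Min $s$-$t$ Cut and Min Proper Cut are polynomial on $\mathcal S$, and $\operatorname{xc}(\Sigma)$ is polynomially bounded.*

*(b) If $d(\Sigma)$ is not $O(\log n)$ and nonuniform ETH holds, then none of the three problems is polynomial on $\mathcal S$, even for nonzero weights of magnitude $O(n^4)$.*

*(c) If $d(\Sigma)$ is not $O(\log n)$ and the order is $\omega(\log^2n)$, then $\operatorname{xc}(\Sigma)$ is not polynomially bounded.*

*Proof.* In case (a), Theorem 9(a) applies for all large $n$, and Theorem 1 gives the result. In the other cases, choose a sequence of members along which $d/\log n\to\infty$.

For (b), put $N=\lfloor\min(d,q)/(4200C)\rfloor$. Then $N\le n$ and $N/\log n\to\infty$. For every formula with $N$ clauses, the pattern of Lemma 2 satisfies the hypotheses of Theorem 9(b). By Lemma 5, the formula reduces in time $n^{O(1)}$ to Min Cut on $\Sigma$, with nonzero weights of magnitude $O(n^4)$. With $\Sigma$ as advice, a polynomial algorithm on $\mathcal S$ would give circuits of size $n^{O(1)}=2^{o(N)}$ for infinitely many $N$, contrary to the hypothesis. Min Cut reduces to each of the other two problems on the same weighted pattern, so they are not polynomial either.

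For (c), put $p=\lfloor\min\{d/(7C),\sqrt{q/(400C)}\}\rfloor$, so that $p/\log n\to\infty$. Theorem 9(b) applies to the pattern of Lemma 4, and Lemma 5 gives $\operatorname{xc}(\Sigma)\ge1.5^{p-1}=n^{\omega(1)}$. □

The order $\omega(\log n)$ cannot be weakened to $\Omega(\log n)$ in (b). Take the planar $L\times L$ grid, put $q=\lceil\log n\rceil$, complete $2q+1$ consecutive nodes of its first row to a clique, and let all signs be free. For large $L$ the clique gives (S1), and the slice argument for grids gives (S2) with $C=2$. The tree-width is at least $L$ and every block with an edge is unbalanced, so $d\ge L/2$. Yet Min Cut is polynomial. Enumerate the ways to split the clique, and enforce each one by large weights along the first row. The added edges then contribute a constant, and the remaining planar problem is polynomial [5].

We return to the class of all instances with a given bound on $m$, where uniform assumptions suffice. A problem with parameter $k$ is in FPT if it can be decided in time $g(k)\,\mathrm{poly}$ for a computable $g$. It is in W[P] if this can be done with the help of $g(k)\log\ell$ nondeterministic bits, where $\ell$ is the input length. Deciding whether a circuit accepts an input with exactly $k$ ones is W[P]-complete. The class NP[$f$] consists of the languages decidable in polynomial time with $O(f(\ell))$ nondeterministic bits. See [10] for these notions. The connection between W[P] and limited nondeterminism, including the encoding used below, comes from [2, 10].

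Call $\iota:\mathbb N\to\mathbb N$ *admissible* if it is computable, nondecreasing and unbounded. Call a class *constructible* if a member with at least $n_0$ nodes can be produced in time polynomial in $n_0$. In the next two theorems the weights are written in binary.

**Theorem 11.**

*(a) There is an admissible $\iota$ such that Min Cut is polynomial on the instances with $m\le\iota(n)\log n$ if and only if* FPT = W[P].

*(b) Unless* FPT = W[P], *Min Cut is not polynomial on any constructible solid class of order $n^{\Omega(1)}$ on which $d(\Sigma)\ge\iota(n)\log n$ for an admissible $\iota$.*

*(c) For each fixed integer $j\ge2$, the decision version of Min Cut with $m\le\lceil\log n\rceil^j$ is complete for* NP[$\log^j$] *under polynomial many-one reductions.*

*Proof.* The nodes of a maximal matching of negative edges cover all negative edges. By the remark after Theorem 1, guessing their sides decides Min Cut in polynomial time with at most $2m$ nondeterministic bits. This remains true if the sides of some nodes are prescribed. It proves membership in (c), and places the problem in W[P] for the parameter $k=\lceil m/\log n\rceil$.

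If FPT = W[P], binary search and prescribing the nodes one at a time thus find a minimum cut in time $g(k)\,\mathrm{poly}$, with $g$ computable and increasing. Let $\iota(n)$ be the largest $k\ge1$ with $g(k)\le n$, or 1 if there is none. This function is admissible, and the time is polynomial when $m\le\iota(n)\log n$.

For the converse in (a), and for (b), take a circuit of size $N\ge2$, inputs included, and an integer $1\le k\le N$. Describe an input with $k$ ones by the list of their positions. This gives a circuit of size $N^{O(1)}$ with $k\lceil\log N\rceil$ inputs that checks the list and evaluates the original circuit. Lemma 3 turns it into an instance on a matched pattern $J$ of size $N^{O(1)}$ with $p\le3k\log N$ negative edges.

Compute $n_k$ with $\iota(n_k)>18Ck$, taking $C=1$ in (a). Put $n_0=\max(n_k,N^b)$ for a sufficiently large constant $b$. For (a), add isolated nodes until there are $n_0$ nodes, so that $m\le p\le\iota(n_0)\log n_0$. For (b), construct a member $\Sigma$ with at least $n_0$ nodes. It has $q\ge200C|J|$ and $d>6Cp$, so Theorem 9(b) and Lemma 5 transfer the instance to $\Sigma$. In either case a polynomial algorithm would solve the W[P]-complete problem in time polynomial in $n_k+N$, and so FPT = W[P].

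For hardness in (c), a computation with $O(\log^j\ell)$ nondeterministic bits is described by a circuit of size $\ell^{O(1)}$ with that many inputs. Apply Lemma 3, and add isolated nodes until $n=\ell^b$ for a sufficiently large constant $b$. □

In particular, Min Cut with $m\le\log^2n$ is not polynomial unless FPT = W[P], and it is not NP Hard unless all of NP can be decided in quasipolynomial time. Lemma 3 also bears on the constants in the exponent.

**Theorem 12.** *Suppose that, for some $0<\varepsilon<1$, Min Cut can be solved in time $(2-\varepsilon)^c\,\mathrm{poly}$ or in time $(4-\varepsilon)^m\,\mathrm{poly}$. Then the satisfiability of circuits with $r$ inputs can be decided in time $(2-\varepsilon')^r\,\mathrm{poly}$ for some $\varepsilon'>0$. In particular, the Strong ETH fails.*

*Proof.* The first case follows from Lemma 3, where $c\le r+1$.

For the second, let $p$ be the least positive integer with $\binom{2p-1}{p}\ge2^r$, so that $2p=r+O(\log r)$. Precede the given circuit by a polynomial-size circuit that maps each vector of length $2p-1$ with $p$ ones to its lexicographic rank among such vectors, modulo $2^r$. We must decide whether the new circuit, which has $N$ gates, accepts a vector with $p$ ones.

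Apply Lemma 3, calling the input nodes $u_1,\dots,u_{2p-1}$ and putting $u_0=z$. Remove the negative edges. Join each $\bar u_i$ to every $u_j$ with $j\ne i$ by an edge of weight $4^N$. Join every two nodes $u_i,u_j$ by an edge of weight $-W$, where $W$ exceeds the sum of all positive weights. The negative edges now form $K_{2p}$, so $m=p$.

By the choice of $W$, every minimum cut has $p$ of the nodes $u_i$ on each side, that is, exactly $p$ true inputs. In any such cut, the new edges at $\bar u_i$ contribute $(p-1)4^N$ if $\bar u_i$ is separated from $u_i$, and $p4^N$ otherwise. The weight of the cut is therefore its weight in Lemma 3 plus the constant $2p^24^N-p^2W$. So one Min Cut computation answers the question, in time $(4-\varepsilon)^{r/2}\,\mathrm{poly}$. □

## Applications

We spell out Theorem 10 in three settings. Each statement that a class is not polynomial assumes nonuniform ETH. The corresponding statements about extension complexity hold unconditionally.

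*1. Prescribed negative edges.* Let $\varphi(\Sigma)$ be the least number of nodes whose deletion balances $\Sigma$. On a complete support, $d\le\varphi\le2d$. Indeed, deleting a $d$-defect set leaves at most one block, which is balanced or has at most $d+1$ nodes.

Let $\mathcal H$ be any class of graphs, and consider the instances on $V(H)$, $H\in\mathcal H$, in which negative weights are allowed only on the edges of $H$. In the corresponding pattern every pair is a positive edge and $E^-=E(H)$. Each edge of $H$ yields an odd cycle of length two, so $\varphi$ is the cover number of $H$. Hence Min Cut is polynomial on these instances if and only if the graphs in $\mathcal H$ have matching number $O(\log n)$. This is the main theorem of [18] with no gap, and for every class $\mathcal H$.

*2. Orthants of the complete graph.* Suppose that each pair of nodes has exactly one prescribed sign. The matching number is then no longer the right parameter. For example, if the negative edges form $K_{n/2,n/2}$, then $m=n/2$ but the pattern is balanced.

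For a node $v$, let $H_v$ be the graph of negative edges after switching so that all edges at $v$ are positive. Deleting a node cover of $H_v$ balances $\Sigma$. Conversely, if $\Sigma-X$ is balanced and $v\notin X$, then no triangle of $\Sigma-X$ through $v$ is odd, so $X$ covers $H_v$. Thus $\varphi$ is the least cover number of the graphs $H_v$. A family of orthants is therefore polynomial if and only if the least matching number of the graphs $H_v$ is $O(\log n)$. This number can be found with $n$ matching computations.

*3. Spin glasses on the cubic lattice.* Finding a ground state of an Ising spin glass is a Min Cut problem whose negative edges are the antiferromagnetic bonds. Theorem 10 classifies every family of bond signs on the $L\times L\times L$ lattices.

Here the defect can be much smaller than $\varphi$. Confine the negative edges to a subcube of side $\lceil\sqrt{\log n}\,\rceil$. Deleting the $O(\log n)$ boundary nodes of the subcube leaves a positive exterior and an interior of tree-width $O(\log n)$, so these patterns are polynomial. Yet the signs can be chosen to give $\Omega(\log^{3/2}n)$ disjoint odd squares. Every switching then has matching number $\Omega(\log^{3/2}n)$, which is outside the polynomial range of [18].
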